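# Hardness of local optimization in mean-variance stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed proved that global minimization of a mean-variance objective is NP-hard for stochastic programs with simple recourse. His proof uses one particular i.i.d. demand distribution and general linear first-stage constraints. We strengthen this result in two ways. First, fix any rational cost coefficients common to all items, any finitely supported rational distribution for the i.i.d. demands, and any rational risk weight. The objective is convex up to an explicit critical weight. Beyond it, finding even a local minimizer over a polytope is strongly NP-hard. Second, we remove the constraints, at the price of allowing dependent demands. With unit surplus and shortage costs, equally likely scenarios with entries in $\{-1,0,1\}$, and any fixed positive rational weight, unconstrained global minimization is NP-hard and finding an exact local minimizer is PLS-complete. The unconstrained problem is polynomially solvable if the demands are two-valued or pairwise independent.

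**Key words.** Stochastic programming, mean-variance objective, simple recourse, computational complexity, local minima.

---

## 1. Introduction

We study the mean-variance stochastic program

$$\min\{\phi(x)=\mathbb E[f(x,\omega)]+\lambda\mathbb V[f(x,\omega)]:\ x\in X\},\tag{1}$$

where $X\subseteq\mathbb R^n$ is a non-empty polyhedron, $\mathbb V$ denotes variance, and $\lambda>0$ is a fixed weight. The cost has *simple recourse*:

$$f(x,\omega)=\sum_{j=1}^n\big(c_jx_j+Q_j(x_j,\xi_j(\omega))\big),\qquad Q_j(t,\xi)=q_j^+(t-\xi)_++q_j^-(\xi-t)_+,\tag{2}$$

with $t_+=\max\{t,0\}$ and $q_j^++q_j^-\ge0$. We call the $\xi_j$ *demands*. Throughout, they have finite support, and all data, including $\lambda$, are rational.

Ahmed [2, Theorem 1] showed that (1) is NP-hard for every $\lambda>0$. He takes $c_j=0$, $q_j^\pm=1$ and i.i.d. demands with values $0$ and $\pm(3+1/\lambda)$, and encodes a binary feasibility problem in $X$. We know of no published strengthening for this model. The #P-hardness results for two-stage programs [3,5,8] stem from the difficulty of evaluating an expectation, which is easy here. Mean-variance hardness is also known for Markov decision processes [12].

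Two questions remain. A common response to non-convexity is to pass to a convex surrogate [4] or to seek a local solution (cf. [13]). Is local optimization of (1) tractable? Local solutions are hard to find for general quadratic programs [1,6] and hard to recognize for general piecewise affine functions [16], but (1) is much more structured. Also, the reduction in [2] places the combinatorial problem entirely in $X$. Is (1) still hard when $X=\mathbb R^n$?

In Section 2 we prove a dichotomy for i.i.d. demands with common cost coefficients: whenever the objective is not convex, it is strongly NP-hard to locate a local minimizer over a polytope, even very roughly. This contains the theorem of [2]. In Section 3 we show that global minimization is NP-hard without constraints, already for the cost $\|x-\xi\|_1$ and a list of equally likely scenarios in $\{-1,0,1\}^n$. In Section 4 we prove that finding an exact local minimizer of such an instance is PLS-complete, although the input contains no large numbers.

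## 2. Complexity under independent demands

Fix coefficients $(c,q^+,q^-)$ common to all items, and let the demands be independent copies of a fixed random variable $\xi$. Then

$$\phi(x)=\sum_j\psi(x_j),\qquad \psi(t)=ct+\mathbb E[Q(t,\xi)]+\lambda\mathbb V[Q(t,\xi)].$$

If $q^++q^-=0$ or $\xi$ is constant, the variance does not depend on $t$ and $\psi$ is convex. We exclude these cases and define

$$\lambda^*=\frac{1}{2\max\{q^+(\xi_{\max}-\mathbb E\xi),\ q^-(\mathbb E\xi-\xi_{\min})\}},\tag{3}$$

where $\xi_{\min}$ and $\xi_{\max}$ are the extreme atoms of $\xi$. The sufficiency part of the next lemma reflects the known link between convexity and monotonicity of the criterion (cf. [2,11,15]).

**Lemma 1.** *The function $\psi$ is convex if $\lambda\le\lambda^*$. If $\lambda>\lambda^*$, its derivative jumps downward at some atom of $\xi$.*

*Proof.* The atoms divide $\mathbb R$ into intervals on which every realization of $Q(\cdot,\xi)$ is affine. On each of them $\psi$ is a convex quadratic. The one-sided derivatives are

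$$\psi'_\pm(t)=c+\mathbb E\big[\big(1+2\lambda(Q(t,\xi)-\mathbb E Q(t,\xi))\big)Q'_\pm(t,\xi)\big].$$

At an atom $a$ we have $Q(a,a)=0$, so

$$\psi'_+(a)-\psi'_-(a)=\Pr(\xi=a)\,(q^++q^-)\,\big(1-2\lambda\mathbb E Q(a,\xi)\big).$$

The convex function $\mathbb E Q(\cdot,\xi)$ attains its maximum over the atoms at $\xi_{\min}$ or $\xi_{\max}$, and this maximum is $1/(2\lambda^*)$. □

Write $\phi'(x;d)$ for the directional derivative. Call $x\in X$ *$\varepsilon$-stationary* if $\phi'(x;d)\ge-\varepsilon\|d\|_2$ for every feasible direction $d$ at $x$. Every local minimizer is $\varepsilon$-stationary for all $\varepsilon\ge0$. We shall use the fact that rational convex quadratic programs can be solved exactly in polynomial time [10].

**Theorem 1.** *Fix $c,q^\pm,\xi,\lambda$ as above, any $\varepsilon\ge0$, and any rational $R>\max|\xi|$. Let the input be a polytope $X\subseteq[-R,R]^n$, given by linear constraints.*

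*(i) If $\lambda\le\lambda^*$, then (1) can be solved in polynomial time.*

*(ii) If $\lambda>\lambda^*$, it is strongly NP-hard to find a point at $\ell_\infty$-distance less than $R$ from some $\varepsilon$-stationary point of (1). In particular, it is strongly NP-hard to find a local minimizer.*

The proof of (ii) uses a truncated cone whose apex is locally optimal exactly when a graph has no large stable set. This idea comes from the work of Ahmadi and Zhang [1] on quadratic programs.

*Proof.* (i) Split $[-R,R]$ at the atoms into intervals $[b_{i-1},b_i]$. Write $x_j=-R+\sum_i t_{ji}$ with $0\le t_{ji}\le b_i-b_{i-1}$, and replace $\psi(x_j)$ by

$$\psi(-R)+\sum_i\big(\psi(b_{i-1}+t_{ji})-\psi(b_{i-1})\big).$$

Since $\psi$ is convex, it is cheapest to fill the intervals from left to right, and this gives the value $\psi(x_j)$. Thus (1) becomes a convex quadratic program.

(ii) Deciding whether a graph on $\nu$ vertices has a stable set of size $k$, where $1\le k\le\nu$, is NP-complete [7]. We may assume that $\nu$ exceeds any given constant. Let

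$$P=\{(s,z):\ 0\le s\le1,\ \ |z_v|\le s\text{ for all vertices }v,\ \ z_u+z_v\le0\text{ for all edges }uv\},$$

$$\ell(s,z)=(2k-1)s-\sum_vz_v,\qquad h(s,z)=\ell(s,z)-\|z\|_1=(2k-1)s-2\sum_v(z_v)_+.$$

Call a point of $P$ *steep* if it has a feasible direction $d$ with $\|d\|_\infty\le1$ along which $h$ has derivative at most $-1$. We claim:

- If there is no stable set of size $k$, every point with $s>0$ is steep.
- If there is one, every point with $s<1$ is steep.

For $(s,z)\in P$, the set $S=\{v:z_v>0\}$ is stable. For a vertex set $I$, let $\chi_I$ equal $1$ on $I$ and $-1$ elsewhere. If $s>0$ and $|S|\le k-1$, the direction $-(1,z/s)$ is feasible and has derivative $-h(s,z)/s\le-1$. If $s<1$ and $|S|\ge k$, the direction $(1,\chi_S)$ is feasible and has derivative $2k-1-2|S|\le-1$. If $s=0$ and $I$ is a stable set of size $k$, the direction $(1,\chi_I)$ is feasible and has derivative $-1$. These three cases prove the claim.

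We now realize $h$ inside (1). By Lemma 1, $\psi'$ has a jump $-\gamma<0$ at an atom $a$. As $\psi$ is not constant near $a$, there is a rational non-atom $a'\in(-R,R)$ with $\beta=\psi'(a')\ne0$. There are therefore constants $t_0>0$ and $\kappa,\kappa'\ge0$ such that, for $|t|\le t_0$,

$$\psi(a+t)+\psi(a-t)=2\psi(a)-\gamma|t|+\kappa t^2,\qquad \psi(a'+\gamma t/\beta)=\psi(a')+\gamma t+\kappa't^2,\tag{4}$$

and all arguments of $\psi$ in (4) lie in $[-R,R]$.

Put $\delta=\nu^{-3}$. Map $(s,z)\in P$ to the vector consisting of $x_0=R(2s-1)$ followed by $\nu^4$ copies of the block

$$\big((a+\delta z_v)_v,\ \ (a-\delta z_v)_v,\ \ a'+\gamma\delta\,\ell(s,z)/\beta\big).$$

Let $X$ be the image of $P$. Since $s$ and $z$ can be read off from $x_0$ and the first block, $X$ has an explicit linear description of polynomial size, with polynomially bounded numerators and denominators. On $P$ we have $|\ell|\le3\nu$. So for large $\nu$, $X$ lies in $[-R,R]^n$, and (4) gives

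$$\phi=\text{const}+\psi(x_0)+\gamma\nu\,h(s,z)+\nu^{-2}\big(\kappa\|z\|_2^2+\kappa'\ell(s,z)^2\big).\tag{5}$$

Consider a steep point and its direction $d$, and note that $|\ell(d)|\le3\nu$. By (5), the derivative of $\phi$ along the image of $d$ is at most $-\gamma\nu+O(1)$. That image has squared Euclidean norm at most $4R^2+\nu^4\delta^2\,O(\nu^2)=O(1)$. The implied constants depend only on the fixed data. Hence, for large $\nu$, the image of a steep point is not $\varepsilon$-stationary.

It follows that all $\varepsilon$-stationary points have $x_0=R$ if the graph has a stable set of size $k$, and all have $x_0=-R$ otherwise. Such points exist because $X$ is compact. Any point at distance less than $R$ from one of them reveals the answer through the sign of its coordinate $x_0$. □

The distance in (ii) is best possible, since the origin is within distance $R$ of all of $X$. The image of the apex $(0,0)$ is optimal exactly when the answer is negative, so computing the optimal value is also strongly NP-hard. For the data used in [2], formula (3) gives $\lambda^*=\lambda/(6\lambda+2)<\lambda$, so Theorem 1(ii) applies to those data.

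## 3. Problems without first-stage constraints

From now on $X=\mathbb R^n$, and the demands are given by a list of scenarios with their probabilities. We assume

$$-q_j^+\le c_j\le q_j^-\qquad(j=1,\dots,n),\tag{6}$$

since otherwise (1) is unbounded.

### 3.1. Tractable cases

Let $B$ be the smallest box containing all scenarios. By (6), projecting $x$ onto $B$ lowers all scenario costs by the same non-negative amount. Hence $B$ contains a global minimizer. The hyperplanes $x_j=\xi_j(\omega)$ divide $\mathbb R^n$ into closed *cells*. On each cell all scenario costs are affine, so $\phi$ is a convex quadratic there.

**Proposition 1.** *The unconstrained problem can be solved in polynomial time if the demands are pairwise independent, or if each demand takes at most two values.*

*Proof.* In the first case $\phi$ is a sum of univariate piecewise quadratic functions, and each can be minimized piece by piece. In the second case $B$ lies in one cell, and the problem is a convex quadratic program. □

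### 3.2. Hardness of global minimization

Call an instance *ternary* if $X=\mathbb R^n$, $c_j=0$, $q_j^\pm=1$, and the scenarios are equally likely vectors in $\{-1,0,1\}^n$, with repetitions allowed. The cost is then $\|x-\xi\|_1$. Every local minimizer lies in $[-1,1]^n$, because outside this cube a move toward it strictly lowers the mean and preserves the variance.

Call a function on $[-1,1]^m$ *elementary* if it is a sum of terms

$$\pm x_j\qquad\text{or}\qquad\pm\big((x_j)_+-\tfrac12\big),$$

with at most one term for each $j$. The next lemma uses auxiliary items to cancel both the mean and the centering in the variance exactly.

**Lemma 2.** *Let $g_1,\dots,g_J$ be elementary functions on $C=[-1,1]^m$, and let $\Theta=\sum_ig_i^2$. One can construct in polynomial time a ternary instance with variables $(x,v)$, and a rational number $\Gamma^*$, such that:*

*(i) the optimal value is $\Gamma^*+\frac{\lambda}{J+1}\min_C\Theta$;*

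*(ii) if $(x,v)$ is a local minimizer of $\phi$, then $x$ is a local minimizer of $\Theta$ on $C$.*

*Proof.* For $|t|\le1$ we have $|t+1|-|t-1|=2t$ and $|t|-|t-1|=2t_+-1$. We can therefore choose $a^i,b^i\in\{-1,0,1\}^m$ with

$$2g_i(x)=\|x-a^i\|_1-\|x-b^i\|_1\qquad(x\in C).$$

Put $K=2J+2$, and let $M$ be the least integer greater than $(J+1)(m+K/(8\lambda))$. The vector $v$ consists of blocks $0,\dots,J$ of $M$ variables each, so $n=m+(J+1)M$.

There are $K$ scenarios. One has all entries $1$, and one has all entries $-1$. For each $i=1,\dots,J$ there are two more. They equal $a^i$ and $b^i$, respectively, on the $x$-coordinates. Both equal $-1$ on block $i$ and $1$ on all other blocks.

Let $V_i$ be the sum of the variables in block $i$, and set

$$S=\sum_jx_j+\sum_{i=0}^JV_i,\qquad U_i=\tfrac12\big(\|x-a^i\|_1+\|x-b^i\|_1\big)-m+\sum_jx_j-S+2V_i\quad(i\ge1).$$

On $[-1,1]^n$ the scenario costs are $n\pm S$ and $n+U_i\pm g_i(x)$. Consequently

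$$\phi(x,v)=\Gamma(S,U)+\frac{2\lambda}{K}\Theta(x),\tag{7}$$

where

$$\Gamma(S,U)=n+\frac2K\sum_iU_i+\lambda\Big[\frac2K\Big(S^2+\sum_iU_i^2\Big)-\Big(\frac2K\sum_iU_i\Big)^2\Big].$$

Since $2J<K$, the Cauchy–Schwarz inequality shows that $\Gamma$ is strictly convex. Its gradient vanishes at $S=0$, $U_i=-K/(4\lambda)$, where its value is $\Gamma^*=n-J/(4\lambda)$.

For each $x\in C$, exactly one vector $V^*(x)$ of block sums gives these values of $S$ and $U$, and it depends continuously on $x$. It satisfies $|V_i^*|\le m+K/(8\lambda)$ for $i\ge1$, and $|V_0^*|\le m+J(m+K/(8\lambda))$. All these bounds are less than $M$, so $V^*(x)$ is attained by some $v$ in the cube. With (7), this proves (i).

Let $(x,v)$ be a local minimizer. For fixed $x$, the function (7) is convex in $v$ on the cube, so $v$ has block sums $V^*(x)$. Let $x'\in C$ tend to $x$. Because $|V_i^*(x)|<M$, we can move each block slightly toward the all-ones vector or its negative to obtain $v'$ in the cube, with block sums $V^*(x')$ and with $v'\to v$. Local minimality and (7) give $\Theta(x')\ge\Theta(x)$ for $x'$ near $x$. □

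**Theorem 2.** *For every fixed $\lambda>0$, problem (1) with $X=\mathbb R^n$ and cost $\|x-\xi\|_1$ is NP-hard*

*(i) for ternary instances, and hence in the strong sense;*

*(ii) for three equally likely scenarios with integer entries encoded in binary.*

*Proof.* (i) We reduce from one-in-three 3SAT without negations [7]. Use a variable $x_j$ for each Boolean variable, one extra variable $x_0$, and a twin $x_j'$ for each of these. The elementary functions

$$x_j+x_j',\qquad \big((x_j)_+-\tfrac12\big)+\big((x_j')_+-\tfrac12\big)$$

both vanish exactly when $x_j=-x_j'\in\{-1,1\}$. For each clause $\{i,j,l\}$, add the function $x_0+x_i+x_j+x_l$. The set of common zeros is symmetric about the origin, so we may take $x_0=1$. Each clause function then requires exactly one of its three variables to equal $1$. Thus $\min\Theta=0$ if and only if the formula has a one-in-three assignment. Now apply Lemma 2(i).

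(ii) Let positive integers $w_1,\dots,w_n$ with sum $W$ be an instance of Partition [7]. Use the scenarios $-\sigma w$, $0$ and $\sigma w$, with an integer $\sigma>6W/\lambda$. For $x\in B$, put $S=\sum_jx_j$ and $D=\sum_j(\sigma w_j-|x_j|)$. The three costs are $\sigma W+S$, $\sigma W-D$ and $\sigma W-S$. Their variance is

$$\tfrac23S^2+\tfrac29D^2\ge\tfrac16(|S|+D)^2.$$

A partition gives a point with $S=D=0$ and $\phi=\sigma W$. If there is none, rounding each $x_j$ to the nearer of $\pm\sigma w_j$ shows that $|S|+D\ge\sigma$. Then $\phi\ge\lambda\sigma^2/6>\sigma W$ throughout $B$. □

By Proposition 1, neither the three demand values in (i) nor the three scenarios in (ii) can be reduced to two, unless P = NP.

## 4. Local optimization without first-stage constraints

The class PLS [9] consists of the search problems that reduce to finding a local optimum in a discrete set of polynomial-length solutions. A starting solution, the objective value, and an improving neighbor (if there is one) must be computable in polynomial time.

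Schäffer and Yannakakis [14] proved that finding a cut that cannot be improved by moving one vertex is PLS-complete. The input consists of non-negative integer weights $w_{ij}=w_{ji}$ in binary, with $w_{ii}=0$. The task is to find $s\in\{-1,1\}^\nu$ with

$$s_i\sum_jw_{ij}s_j\le0\qquad(i=1,\dots,\nu).\tag{8}$$

### 4.1. Membership in PLS

**Proposition 2.** *For $X=\mathbb R^n$, a scenario list, and costs satisfying (6), finding a local minimizer of (1) is in PLS.*

*Proof.* The objective is a smooth function of the scenario costs, and each scenario cost is separable. By the chain rule,

$$\phi'(x;d)=\sum_j|d_j|\,\phi'(x;\operatorname{sign}(d_j)\mathbf e_j),$$

where $\mathbf e_j$ is the $j$th unit vector. Suppose the $2n$ numbers $\phi'(x;\pm\mathbf e_j)$ are non-negative. By convexity, $x$ then minimizes $\phi$ on every cell containing it, so $x$ is a local minimizer.

Take as discrete solutions the non-empty intersections of cells with $B$. For each one, compute a minimizer $x$ and its value by a fixed polynomial algorithm. If some $\phi'(x;\pm\mathbf e_j)$ is negative, that direction points into $B$ by (6). It identifies a cell with a strictly smaller minimum, which we take as the neighbor. Otherwise $x$ is a local minimizer. The values are rationals of polynomial length, so they can be scaled and rounded to integers while preserving strict inequalities. □

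### 4.2. Simulating piecewise linear networks

A *network* $N$ on $z\in[-1,1]^\nu$ is a computation

$$y_i=\big(A_i(z,y_1,\dots,y_{i-1})\big)_+\quad(i=1,\dots,I),\qquad N(z)=A_{I+1}(z,y_1,\dots,y_I),$$

where the $A_i$ are affine with dyadic rational coefficients. A *$\rho$-perturbation* of $N$ is obtained by adding to each $A_i$ a real constant $e_i$ with $|e_i|\le\rho$.

We simulate a network by penalizing squared gate errors and treating the remaining errors as perturbations. Fearnley, Goldberg, Hollender and Savani [6] used this approach for KKT points of quadratic programs. Their penalties carry weights of exponentially different sizes, which elementary functions do not provide. We use a chain of halvings instead.

**Lemma 3.** *Given a network $N$ and a rational $\rho\in(0,1]$ in binary, one can construct in polynomial time a sum $\Theta$ of squares of elementary functions with the following property. The first $\nu$ coordinates of any local minimizer of $\Theta$ on its cube form a local minimizer on $[-1,1]^\nu$ of some $\rho$-perturbation of $N$.*

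*Proof.* By adding a constant of polynomial bit length to the output, we may assume that every $1$-perturbation of $N$ is positive on $[-1,1]^\nu$.

*Step 1: a circuit with bounded values.* We build a circuit with inputs $(x_1,\dots,x_\nu)=z$ and gates $x_k=g_k(x)/2$ for $k=\nu+1,\dots,m$. Each $g_k$ is one of the elementary functions

$$\text{(a) }0,\qquad\text{(b) }\pm x_j,\qquad\text{(c) }x_i+x_j,\qquad\text{(d) }(x_j)_+-\tfrac12,$$

with $i,j<k$. In (c), $i$ and $j$ must be distinct and must not be inputs.

Say that a node *represents* $u(z)$ with *exponent* $p\in\mathbb Z$ if its value is $2^{-p}u(z)$. The following operations are available.

- Gates (a), (d), (b) in succession produce $1/8$, which represents the constant $1$.
- A node representing $u$ with exponent $p$ also represents $2^qu$ with exponent $p+q$.
- Gate (b) raises the exponent by one and can change the sign.
- To add two represented functions, bring them to a common exponent, using (b) at least once on each, and apply (c).
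- If a node represents $u$ with exponent $p$, gate (d) yields a representation of $u_+-2^{p-1}$. Adding $2^{p-1}$ gives $u_+$, with exponent $p+O(1)$.

Using the binary expansions of the coefficients, we thus represent every $A_i$ and $y_i$. Let the last node $x_m$ represent $N$. Each of the polynomially many operations changes exponents by at most a polynomial additive amount. Hence $m$ and the largest absolute exponent $\bar p$ are polynomially bounded.

*Step 2: errors.* Fix a vector $r$ with $m\|r\|_\infty\le2^{-\bar p-1}\rho$, and run the circuit as

$$x_k=g_k(x)/2+r_k.\tag{9}$$

By induction, every gate satisfies $|x_k|\le\frac12+k\|r\|_\infty\le1$ for all $z\in[-1,1]^\nu$.

In the exact circuit, each node is a fixed affine function of $z$ and $y$. We claim that under (9), node $k$ is the same affine function of $z$ and of the values $\tilde y$ of a perturbed network, plus a constant $\zeta_k$ independent of $z$, with $|\zeta_k|\le k\|r\|_\infty$. This property is preserved by gates (a)–(c), and by the gate (d) that generates the constant. Suppose the gate (d) for $y_i$ reads a node $j$ that represents $A_i$ with exponent $p$. Set $e_i=2^p\zeta_j$. The gate then has value $2^{-p-1}\tilde y_i-\frac14+r_k$, as required.

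Treat the output constant in the same way. There is then a $\rho$-perturbation $\tilde N$ such that (9) yields $x_m=2^{-p}\tilde N(z)>0$ for all $z$, where $p$ is the exponent of the output.

*Step 3: the sum of squares.* Append $T\ge1$ further gates with $g_k=x_{k-1}$, for $k=m+1,\dots,m+T$. Give every gate a twin variable $x_k'$, and put

$$\Theta=x_{m+T}^2+\sum_{k=\nu+1}^{m+T}\big[(x_k+x_k'-g_k)^2+(x_k-x_k')^2\big].$$

Each squared function is elementary, and the bracket equals $2(x_k-g_k/2)^2+2(x_k'-g_k/2)^2$.

Fix $(x_1,\dots,x_m)\in[-1,1]^m$. Then $\Theta$ is a strictly convex quadratic in the remaining variables. Its unconstrained minimizer depends continuously on $(x_1,\dots,x_m)$ and has $x_k'=g_k/2$. By homogeneity, the minimum of the appended terms, including $x_{m+T}^2$, is $\kappa x_m^2$ for a constant $\kappa$. We have $\kappa>0$, since these terms can all vanish only if $x_m=0$. We have $\kappa\le4^{-T}$, as exact halving shows.

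At the minimizer, each appended gate therefore has $|x_k-x_{k-1}/2|\le\frac12$. So the minimizer lies in the cube. It follows that every local minimizer of $\Theta$ restricts to a local minimizer on $[-1,1]^m$ of

$$F(x)=2\sum_{k=\nu+1}^mr_k(x)^2+\kappa x_m^2,\qquad r_k(x)=x_k-g_k(x)/2.$$

*Step 4: local minimizers.* Let $x$ be a local minimizer of $F$, and put $r=r(x)$. If $r_k\neq0$, moving $x_k$ toward $g_k(x)/2\in[-1,1]$ at unit speed is feasible. The derivative of $F$ along this move is at most $-4|r_k|+2\sum_{l>k}|r_l|+2\kappa$, and it must be non-negative. Hence $|r_k|\le\kappa+\sum_{l>k}|r_l|$ for all $k$. Backward induction gives $\|r\|_\infty\le2^m4^{-T}$.

Choose $T$, of polynomial size, so that this bound implies the hypothesis of Step 2. Keep $r$ fixed and vary $z$ in (9). The resulting point stays in the cube, depends continuously on $z$, and equals $x$ at the original input. Along it, $F$ is a constant plus a positive multiple of $\tilde N(z)^2$. Since $\tilde N>0$, the input is a local minimizer of $\tilde N$. □

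### 4.3. A network whose local minimizers solve the cut problem

Small perturbations can create new local minimizers in a piecewise linear function, so we must control slopes as well as values. We use the approximation of the square by repeated folding (cf. Yarotsky [17]) and show that its slopes survive perturbation.

In a network, we compute $|u|$ as $2u_+-u$, and $\min\{u,u'\}$ as $u-(u-u')_+$. Under a $\rho$-perturbation these become

$$|u+e|+e\qquad\text{and}\qquad\min\{u,u'-e\},\qquad|e|\le\rho.\tag{10}$$

For $t\in[-2,2]$, put $h_k=2^{1-k}$ and

$$a_0=|t|,\qquad a_k=|a_{k-1}-h_k|,\qquad S_L(t)=\sum_{k=1}^L2h_ka_{k-1}.$$

**Lemma 4.** *If $\tilde S_L$ is a $\rho$-perturbation of $S_L$, then $\tilde S_L(t)-t^2$ has Lipschitz constant at most $2^{2-L}+8(L+1)\rho$ on $[-2,2]$.*

*Proof.* By (10), $\tilde S_L=\sum_{k=1}^L2h_k\alpha_{k-1}+\text{const}$, where

$$\alpha_0=|t+\eta_0|,\qquad\alpha_k=|\alpha_{k-1}-h_k+\eta_k|,\qquad|\eta_k|\le2\rho,$$

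and we set $\eta_L=0$. Each $\alpha_k$ is $1$-Lipschitz in $t$, and induction gives $0\le\alpha_k\le h_k+2(k+1)\rho$. Summing the identities $\alpha_{k-1}^2-\alpha_k^2=2(h_k-\eta_k)\alpha_{k-1}+\text{const}$ yields

$$\tilde S_L(t)-t^2=2\eta_0t+2\sum_{k=1}^L\eta_k\alpha_{k-1}-\alpha_L^2+\text{const}.$$

The first two terms together have Lipschitz constant at most $4(L+1)\rho$. The term $\alpha_L^2$ has Lipschitz constant at most $2h_L+4(L+1)\rho$. □

We combine this approximation with a penalty that confines local minimizers to thin tubes around the edges of the cube.

**Lemma 5.** *Given weights $w_{ij}$ on $\nu\ge2$ vertices, one can construct in polynomial time a network $N$ and a rational $\rho\in(0,1]$ such that every local minimizer on $[-1,1]^\nu$ of every $\rho$-perturbation of $N$ lies in $\{-1,1\}^\nu$ and satisfies (8).*

*Proof.* Let $W=1+\sum_{i<j}w_{ij}$ and

$$H(z)=2\sum_{i<j}w_{ij}z_iz_j+\sum_iz_i.$$

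At a vertex of the cube, every partial derivative of $H$ is an odd integer. Let $\delta$ be the largest power of two not exceeding $1/(16W)$, let $L$ be the least integer with $2^{2-L}\le1/(8W)$, and put

$$\rho=\min\Big\{\frac{\delta}{4\nu^2},\ \frac1{64(L+1)W}\Big\}.$$

With $d_j=1-|z_j|$, define $N=G+2W\Pi$, where

$$G(z)=\sum_{i<j}\frac{w_{ij}}2\big(S_L(z_i+z_j)-S_L(z_i-z_j)\big)+\sum_iz_i,\qquad \Pi(z)=\Big(\min_i\sum_{j\ne i}d_j-\delta\Big)_+.$$

The minimum is computed sequentially, with the running minimum as the first argument in (10).

Up to an additive constant, a $\rho$-perturbation has the form $\tilde N=\tilde G+2W\tilde\Pi$. By Lemma 4, $\tilde G-H$ is $\frac14$-Lipschitz in each coordinate. Thus the Lipschitz constant of $\tilde G$ in each coordinate is at most $2(W-1)+\frac54<2W$. By (10),

$$\tilde\Pi=\big(\min_i\tau_i-\delta\big)_+,\qquad\tau_i(z)=\text{const}_i-\sum_{j\ne i}|z_j+e_j|,$$

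and

$$\Big|\tau_i-\sum_{j\ne i}d_j\Big|\le\theta:=2\nu\rho\le\frac{\delta}{2\nu}.\tag{11}$$

Let $z$ be a local minimizer of $\tilde N$, and let $s$ be a nearest vertex, so that $|z_j-s_j|=d_j$. We use the following observation, valid for any index $l$.

$(*)$ If $\sum_{j\ne l}d_j\le2\delta$, then $\tilde G$ is strictly monotone in $z_l$ when the other coordinates are fixed. It is increasing if $\partial_lH(s)>0$ and decreasing otherwise.

Indeed, $H$ is affine in $z_l$, and $|\partial_lH(z)-\partial_lH(s)|\le4W\delta\le\frac14$. Passing from $H$ to $\tilde G$ changes slopes by at most another $\frac14$, whereas $|\partial_lH(s)|\ge1$.

Choose $i$ minimizing $\tau_i(z)$. Suppose that $\tau_i(z)>\delta$. By (11), some $j\ne i$ has $|z_j|<1$. Move $z_j$ so as to increase $|z_j+e_j|$. Then $\tilde\Pi$ decreases at rate at least one, so $\tilde N$ decreases. This contradicts local minimality.

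Hence $\tau_i(z)\le\delta$, and (11) gives $\sum_{j\ne i}d_j\le2\delta$. As $\tau_i$ does not depend on $z_i$, the penalty stays zero when $z_i$ varies. By $(*)$ and local minimality, $z_i=\pm1$, so $d_i=0$.

The inequalities $\tau_i(z)\le\tau_j(z)$ and (11) now give $d_j\le2\theta$ for every $j$. Therefore $\tau_i(z)\le(2\nu-1)\theta<\delta$, and $\tilde\Pi$ vanishes in a neighborhood of $z$. Moreover, $(*)$ applies to every coordinate. Local minimality forces $z_l=-\operatorname{sign}\partial_lH(s)$ for all $l$. Thus $z=s$ and

$$s_l\Big(2\sum_jw_{lj}s_j+1\Big)<0\qquad(l=1,\dots,\nu).$$

By integrality, this implies (8). □

**Theorem 3.** *For every fixed $\lambda>0$, finding an exact local minimizer over $\mathbb R^n$ of*

$$\mathbb E\big[\|x-\xi\|_1\big]+\lambda\,\mathbb V\big[\|x-\xi\|_1\big],$$

*where $\xi$ is uniformly distributed on a given list of vectors in $\{-1,0,1\}^n$, is PLS-complete.*

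*Proof.* Membership follows from Proposition 2. Given the weights of a cut problem, apply Lemmas 5, 3 and 2 in turn. This produces a ternary instance in polynomial time. The first $\nu$ coordinates of any of its local minimizers lie in $\{-1,1\}^\nu$ and satisfy (8). □

No problem in PLS is NP-hard unless NP = coNP [9]. So, barring that collapse, the NP-hardness of local minimization in Theorem 1 cannot extend to the unconstrained problems of Proposition 2. Unlike Theorem 1, Theorem 3 concerns exact solutions only. Its reduction relies on exponentially small differences in objective value, and it makes no claim about $\varepsilon$-stationary points for a fixed $\varepsilon>0$.
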